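# Polylogarithmic Hashes for Communication Efficient Secret Sharing with a Limited Knowledge Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m$-bit secret shared among $n$ parties and retrieved from whichever $d\ge k$ of them respond. An adversary reads $z_r$ shares, corrupts $z_w$ shares, and uses what it has read to select the stragglers. When the capacity is positive, the optimal download per party is known to be $m/(d-z_r-z_w)$ asymptotically. The known codes that cover all parameters append hashes whose length is polynomial in the number of parties.

We show that this cost can be avoided. For all parameters with positive capacity, and error probability $2^{-\kappa}$, a single perfectly private code has overhead at most $2\kappa+O(\log^8(nm\kappa))$ bits per party for every $d$. For uniform secrets with $m\ge cn(\kappa+n\log n)$, where $c$ is an absolute constant, we prove that the optimal download per party is $(m+\kappa)/(d-z_r-z_w)$ up to $O(\log^8m)$ bits. The codes use a new hash whose key is stored nowhere: each party only rules out a fraction of the wrong guesses for it. They are obtained by the probabilistic method and decoded by exhaustive search.

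## I. Introduction

Secret sharing [1] stores a secret on $n$ parties so that small coalitions learn nothing about it and any $k$ parties can recover it. The parties that fail to respond are called stragglers, and their number is usually unknown when the shares are made. Communication efficient secret sharing [2]–[4] lets a user who hears from $d\ge k$ parties download less from each of them as $d$ grows.

Bitar and Jaggi [5] studied this problem against a limited knowledge adversary that only reads $z_{ro}$ shares, only overwrites $z_{wo}$ shares, and both reads and rewrites $z_{rw}$ shares. Put $z_r=z_{ro}+z_{rw}$ and $z_w=z_{wo}+z_{rw}$. The capacity is positive exactly when $k>z_{ro}+2z_w$, and then a corrupted share costs no more than an erased one. This result is asymptotic. The shares must dwarf a table of order $n^2$ pairwise hashes, and reducing that table is the last question taken up in [5]. We ask how many extra bits are really needed.

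*Related works:* The capacity without stragglers is due to Zhang et al., see [6, Table I]. Pairwise hashing comes from network coding [7]. In [5] it is proposed to hash only along the edges of a sparse connected graph. Connectivity, however, need not pass to the subgraph induced by the responding parties.

In cryptography, the overhead has been studied mainly for $n=k=2z_{rw}+1$ and $z_{ro}=z_{wo}=0$, under the name robust secret sharing. Rabin and Ben-Or [8] pay about $n\kappa$ bits. Algebraic manipulation detection with exhaustive search costs about $n+\kappa$ bits [9], [10], and so does the efficient scheme of [11], up to logarithmic factors. List decoding removes the linear dependence on $n$ when there is a gap of order $n$ to the threshold [12], [13].

The closest results are those of Bishop, Pastro, Rajaraman and Wichs [14], Fehr and Yuan [15], and Manurangsi, Srinivasan and Vasudevan [16]. They reach overhead $\kappa\cdot\mathrm{polylog}(n,m,\kappa)$ at the threshold by means of sparse verification graphs. They treat neither stragglers nor additional read-only parties. Unlike our codes, they run in polynomial time, and [15], [16] tolerate an adversary that sees honest messages during reconstruction.

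*Contributions:* We show that an overhead of $2\kappa$ plus a polylogarithmic term suffices for every $(n,k,z_{ro},z_{wo},z_{rw})$ with positive capacity, simultaneously for all $d$. To our knowledge, no bound polylogarithmic in $n$ was known over this range, even for a single value of $d$. For long enough uniform secrets we determine the exact coefficient of $\kappa$, with a converse that applies to arbitrary codes. The following example describes the difficulty and the idea informally.

**Example 1.** Let $k=w^2$, $n=2k$, $z_{rw}=w$, $z_{wo}=0$ and $z_{ro}=k-2w-1$. The adversary reads $t=k-w-1$ of the $k$ responding parties, leaving only $w+1$ unread. In a verification graph of degree $o(w)$, most of the parties it reads have no unread responding neighbor. Alternatively, the user can try all $\binom kw$ sets of honest parties against one check, but the union bound then asks for about $w\log w$ check bits. Both methods cost at least order $\sqrt k$. Our shares have $m+2\kappa+O(\log^8(km\kappa))$ bits.

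Our dealer picks a long key made of many blocks, each containing many digits. Every hash eliminates a random fraction of the wrong guesses for each digit and each block. The fraction is tuned so that, after $t$ hashes, a few digits per block remain ambiguous. Their number fluctuates, and it is essentially redrawn when a few of the $t$ parties are replaced by others.

Each ambiguous digit doubles the number of candidates for its block. Consequently, many blocks are highly uncertain given the $t$ parties that the adversary read, yet determined by another set of $t$ parties that the user examines. A forged share is likely to eliminate the true value of such a block. No candidate then remains, and the user discards the set.

## II. Problem Formulation

Logarithms are base $2$, and $m,\kappa$ are positive integers. Throughout we assume
$$z_w\ge1,\qquad z_{ro}+2z_w<k\le n. \tag{1}$$
Using private randomness, the dealer maps a secret $\mathbf s\in\{0,1\}^m$ to shares $\mathbf w_1,\dots,\mathbf w_n\in\{0,1\}^\alpha$. The code is public and the user holds no key.

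The adversary is computationally unbounded. It reads up to $z_r$ shares, chosen adaptively, and replaces up to $z_{rw}$ of them. It overwrites up to $z_{wo}$ unread shares with strings of its choice. It also chooses the set of $d\ge k$ responding parties. All these choices depend only on its coins and on the shares it has read.

*a) Perfect privacy:* The joint distribution of any $z_r$ shares does not depend on $\mathbf s$.

*b) Resiliency:* Against every adversary, the user outputs $\mathbf s$ with probability at least $1-2^{-\kappa}$. We require this either for *every secret*, or on average over a *uniform secret*. The first requirement implies the second.

*c) Communication efficiency:* When $d$ parties respond, each sends $\beta_d$ bits. In our codes these are the first $\beta_d$ bits of its share, and $\alpha=\beta_k$. The read and communication costs therefore both equal $d\beta_d$. In the converse, a response may be any function of the share and of the set of responding parties.

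## III. Main Results

All implicit constants are absolute.

*Every secret:* The first result holds for secrets of any length.

**Theorem 1.** *Assume (1). For all $m,\kappa$ there is a perfectly private code with error probability at most $2^{-\kappa}$ for every secret such that, for all $k\le d\le n$,*
$$\beta_d\le\frac{m}{d-z_r-z_w}+\frac{2\kappa}{d-z_{ro}-2z_w}+O\big(\log^8(nm\kappa)\big).$$
*This remains true if the adversary also reads the $z_{wo}$ shares that it overwrites.*

Thus the capacity $(k-z_r-z_w)\alpha$ is attained within a factor $1-o(1)$ as soon as $\alpha/(\kappa+\log^8n)\to\infty$, uniformly over the range (1).

*Uniform secret:* Here the upper and lower bounds differ only by the polylogarithmic term.

**Theorem 2.** *Assume (1), $\kappa\ge4$ and $m\ge cn(\kappa+n\log n)$, where $c$ is a large enough absolute constant. Every perfectly private code with error probability at most $2^{-\kappa}$ for a uniform secret satisfies*
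$$\beta_d\ge\frac{m+\kappa-5}{d-z_r-z_w}\qquad(k\le d\le n),$$
*and there is such a code with*
$$\beta_d\le\frac{m+\kappa}{d-z_r-z_w}+O(\log^8m)\qquad(k\le d\le n).$$
*For the lower bound, $m\ge n\kappa$ suffices.*

The upper bounds are existence results. The constants are very large, and we have not optimized the exponent $8$.

## IV. Hashing by Elimination

A *hashing scheme* for $n$ parties and $\ell$-bit data has a random state. The hash $\mathbf h_i$ of party $i$ is a function of the state, of $i$, and of that party's data $x_i\in\{0,1\}^\ell$. A public test, which does not see the state, declares a list $(i,x_i,\mathbf h_i)_{i\in\mathcal C}$ *consistent* or not. Correctly hashed lists must always be consistent.

A *forger* adaptively makes $t$ queries $(i,x_i)$ with distinct indices and receives their hashes. Let $\mathcal T$ be the set of queried indices. The forger then either gives up or names a set $\mathcal C\subseteq[n]$ with $|\mathcal C|\ge t$, data $x_i'$ for all $i\in\mathcal C$, and hashes for all $i\in\mathcal C\cap\mathcal T$. Each $i\in\mathcal C\setminus\mathcal T$ receives the correct hash of $x'_i$. The numbers of forged and of unread members of this list are
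$$a=|\{i\in\mathcal C\cap\mathcal T:x_i'\ne x_i\}|,\qquad h=|\mathcal C\setminus\mathcal T|.$$

**Theorem 3.** *There is an absolute constant $c_1$ such that the following holds for all integers $1\le t<n$, $\ell\ge1$ and $L\ge c_1\log(n\ell)$. Some hashing scheme has hashes of $O(L^6\log n)$ bits and satisfies, for every forger and every integer $\rho\ge0$,*
$$\Pr[\min(a,h)\ge\rho\text{ and the list is consistent}]\le n^{-5\rho}.$$

For each fixed $1\le r\le t$ we construct a scheme with hashes of $10L^6$ bits and
$$\Pr[\min(a,h)\ge r\text{ and the list is consistent}]\le n^{-10r}. \tag{2}$$
Theorem 3 follows by concatenating independent schemes for all powers of two $r\le t$ and requiring consistency in each. Indeed, a forger against one scheme can simulate the others. For $1\le\rho\le t$ we apply (2) with $\rho/2<r\le\rho$. The other values of $\rho$ are trivial because $a\le t$.

We use the Chernoff bounds in the following form. If $X$ is a sum of independent $[0,1]$-valued variables with $\mathbb EX=\nu$, then for $0<\delta\le1$ and $M\ge0$,
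$$\Pr[|X-\nu|>\delta\nu]\le2e^{-\delta^2\nu/3},\qquad \Pr[X>2\nu+M]\le e^{-M/3},\qquad \Pr[X<\nu/2-M]\le e^{-M}. \tag{3}$$
All estimates below hold once $c_1$, and hence $L$, is large enough.

### A. Construction

Set
$$p=2^{-2L^2/r},\quad D=rL,\quad J=L^3,\quad N=\lceil p^{-t}/L\rceil,\quad N'=\lceil2^{-L^2-5L}p^{-t}\rceil,$$
and let $\Sigma=\{0,1\}^{5L^6}$ and $\delta=2^{-L}$. Since $p^t\le p^r=2^{-2L^2}$, we have
$$2^{-L^2-5L}\le N'p^t\le2^{1-L^2-5L},\qquad (1+\delta)JNp^t\le L^2+1. \tag{4}$$
Also $p^{2DJ}|\Sigma|=2^{L^6}$ and $n\delta\le1/100$.

A *key* consists of $D$ *blocks*, each an element of $[N]^J\times[N']$. The first $J$ coordinates of a block are its *digits*. A *digit guess* is an element $(b,j,y)$ of $[D]\times[J]\times[N]$. A *block guess* is an element $(b,\mathbf y,v)$ of $[D]\times[N]^J\times[N']$. A key makes $DJ$ digit guesses and $D$ block guesses true, and all others wrong.

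Two public tables are fixed in the next subsection. The first says which digit guesses each $\sigma\in\Sigma$ *spares*. The second says which block guesses each *triple* $(i,x,\tau)\in[n]\times\{0,1\}^\ell\times\Sigma$ spares.

To hash, draw a uniform key. Draw $\sigma_1,\dots,\sigma_n$ uniformly without replacement from the strings that spare all true digit guesses. With independent coins for each $i$, draw $\tau_i$ uniformly among the strings for which $(i,x_i,\tau_i)$ spares all true block guesses. The hash is $\mathbf h_i=(\sigma_i,\tau_i)$. The state consists of the key, the $\sigma_i$ and the coins.

A list is consistent if its $\sigma_i$ are distinct and, for some key, all true guesses are spared by every member of the list.

Any $t$ distinct strings of $\Sigma$ define, for each block $b$, a *box* $B_b\subseteq[N]^J$. It consists of those $\mathbf y$ for which all $t$ strings spare $(b,j,y_j)$ for every $j$. Block $b$ is *open* for these strings if $|B_b|\ge2^{L^2+7L}$.

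### B. Choice of the Tables

**Lemma 1.** *There are tables with the following properties, where $c_0>0$ is an absolute constant.*

* **(P1)** *For every set $F$ of at most $2DJ$ digit guesses, the number of $\sigma$ that spare all of $F$ is $(1\pm\delta)p^{|F|}|\Sigma|$. For every $(i,x)$ and every set $F$ of at most $2D$ block guesses, the same holds for the number of $\tau$ such that $(i,x,\tau)$ spares all of $F$.*
* **(P2)** *For every $(b,j)$, any $t-r$ distinct strings jointly spare at most $(1+\delta)Np^{t-r}$ guesses $(b,j,y)$.*
* **(P3)** *Take the box $B_b$ of any $t$ distinct strings, and any $f\le2n$ distinct triples. Put $\nu=|B_b|N'p^f$. The number of guesses in $\{b\}\times B_b\times[N']$ that all the triples spare lies between $\nu/2-2^L$ and $2\nu+2^L$.*
* **(P4)** *When the key and $\sigma_1,\dots,\sigma_t$ are drawn as in the construction, fewer than $c_0D/2$ blocks are open with probability at most $8e^{-c_0D/8}$.*

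*Proof.* Let each entry of each table say "spares" independently with probability $p$.

By (3), each individual assertion in (P1)–(P3) fails with probability at most $2\exp(-2^L/3)$. Here we use that the means in (P1) are at least $2^{L^6}$ and those in (P2) are at least $2^{2L^2}/L$. For (P3) we first fix the first table, which determines the boxes. The logarithm of the number of assertions is bounded by a fixed polynomial in $n,\ell,L$, and so is at most $2^L/10$. Hence (P1)–(P3) hold with probability at least $3/4$.

For (P4), fix a key and $t$ distinct strings, and condition on the strings sparing the true digit guesses. Each wrong digit guess is still spared by all of them independently with probability $p^t$. So a position $(b,j)$ has a spared wrong guess with probability
$$1-(1-p^t)^{N-1}\ge1/L-1/L^2,$$
independently of the other positions. A block is open if at least $L^2+7L$ of its positions have one, since each such position contributes a factor of at least $2$ to $|B_b|$.

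The binomial distribution with parameters $L^3$ and $1/L-1/L^2$ has mean $L^2-L$ and standard deviation $(1-o(1))L$. By the central limit theorem, each block is therefore open with probability at least an absolute constant $c_0>0$. The blocks are independent, so the lower-tail Chernoff bound shows that fewer than $c_0D/2$ are open with probability at most $e^{-c_0D/8}$.

For given tables and key, count the ordered $t$-tuples of distinct strings that spare the true digit guesses and have fewer than $c_0D/2$ open blocks. Divide by $(p^{DJ}|\Sigma|)^t$ and average over keys, and call the result $\Phi$. We have shown that $\mathbb E\Phi\le e^{-c_0D/8}$. Thus $\Phi\le4e^{-c_0D/8}$ with probability at least $3/4$.

When (P1) holds, each $\sigma_i$ is drawn from at least $(1-2\delta)p^{DJ}|\Sigma|$ strings. The probability in (P4) is then at most $(1-2\delta)^{-t}\Phi\le2\Phi$. So all four properties hold with probability at least $1/2$. ∎

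We record a consequence of (P1). Fix the key, and let $F$ be a set of at most $DJ$ wrong digit guesses. Given any of the other strings, a correctly drawn $\sigma_i$ spares $F$ with probability at most $\frac{1+\delta}{1-2\delta}p^{|F|}$. The same bound holds for a correctly drawn triple and a set $F$ of at most $D$ wrong block guesses. In both cases, given the hashes of all the other parties,
$$\Pr[r\text{ correct hashes all spare }F]\le2p^{r|F|}. \tag{5}$$

### C. Analysis

We prove (2). Fix the forger's coins, so that its output is a function of the transcript of queries and answers.

The assignment of the $\sigma_i$ to parties is exchangeable. Given the key, the $t$ strings in the transcript are therefore a uniform sample without replacement, whatever the forger's strategy. Let $B_b$ denote their boxes and put $D_0=\lfloor c_0D/6\rfloor$. By (P4), except with probability $8e^{-c_0D/8}$, the transcript determines a set $\mathcal O$ of $3D_0$ open blocks.

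Condition on such a transcript with $\min(a,h)\ge r$. As functions of the transcript, choose

* $r$ forged members of $\mathcal C$;
* a set $\mathcal H\subseteq\mathcal C\setminus\mathcal T$ of size $r$;
* a set $\mathcal C_0\subseteq\mathcal C\setminus\mathcal H$ of size $t-r$.

If the listed strings $\sigma_i$ for $i\in\mathcal C_0\cup\mathcal H$ are not distinct, the list is inconsistent. Otherwise let $B'_b$ denote their boxes.

Suppose the list is consistent, and compare a key that witnesses this with the actual key. Each $b\in\mathcal O$ is then of at least one of three types:

1. the $r$ forged triples spare the true guess for block $b$;
2. $|B_b'|>2^{L^2+4L}$;
3. $|B_b'|\le2^{L^2+4L}$, and all triples of $\mathcal C_0\cup\mathcal H$ spare a common wrong guess in $\{b\}\times B'_b\times[N']$.

Fix $\mathcal S\subseteq\mathcal O$ with $|\mathcal S|=D_0$. For each type, we show that all blocks of $\mathcal S$ have that type with probability at most $2e^{-7D_0}$.

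*Type 1.* Let $K_b$ be the set of guesses in $\{b\}\times B_b\times[N']$ spared by the $t$ queried triples. The keys compatible with the transcript are exactly those in $\prod_bK_b$. By (P1), the likelihood of the transcript varies over these keys by a factor of at most $\big(\frac{1+\delta}{1-2\delta}\big)^{2t}\le2$. So the posterior distribution of the key is at most twice the uniform distribution on this product.

For an open block, $\nu=|B_b|N'p^t\ge2^{2L}$ by (4). The forged triples are distinct from one another, and they differ from the queried triples because their data were changed. By (P3), the fraction of $K_b$ that they spare is at most
$$\frac{2\nu p^r+2^L}{\nu/2-2^L}\le8p^r+2^{2-L}\le e^{-7}.$$
Multiplying over $b\in\mathcal S$ gives the bound.

*Type 2.* Condition also on the key and on all hashes outside $\mathcal H$. We may assume that the strings of $\mathcal C_0$ are distinct. Let $X_{bj}$ count the wrong guesses $(b,j,y)$ spared by all strings of $\mathcal C_0\cup\mathcal H$, so that $|B'_b|\le\prod_j(1+X_{bj})$.

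Put $\xi=4/L$ and $\eta=\log(1+\xi)\le1$. By concavity, $(1+X)^\eta\le1+\xi X$ for all integers $X\ge0$. Therefore
$$\prod_{b\in\mathcal S}|B'_b|^\eta\le Z:=\prod_{b\in\mathcal S}\prod_{j=1}^J(1+\xi X_{bj}).$$
Expand $Z$ as a sum over the sets $F$ of wrong digit guesses that contain at most one guess per position and are spared by $\mathcal C_0$. The term of $F$ is $\xi^{|F|}$ if $\mathcal H$ spares $F$, and $0$ otherwise. By (5), (P2) and (4),
$$\mathbb EZ\le2\big(1+\xi(1+\delta)Np^t\big)^{JD_0}\le2\exp\big(\xi(L^2+1)D_0\big).$$
If all blocks of $\mathcal S$ have type 2, then $Z\ge(1+\xi)^{(L^2+4L)D_0}$. Since $\ln(1+\xi)\ge\xi-\xi^2/2$ and
$$\xi(L^2+1)-(L^2+4L)(\xi-\xi^2/2)=-8+36/L\le-7,$$
Markov's inequality gives the bound.

*Type 3.* Condition on the key, on all the $\sigma_i$, and on the $\tau_i$ outside $\mathcal H$. This fixes the boxes $B'_b$, and we may assume that $|B'_b|\le2^{L^2+4L}$ for $b\in\mathcal S$. By (P3), the triples of $\mathcal C_0$ spare at most $2|B'_b|N'p^{t-r}+2^L$ guesses in $\{b\}\times B'_b\times[N']$.

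Take a union bound over all choices of one such wrong guess for each $b\in\mathcal S$. By (5) and (4), the probability is at most
$$2\prod_{b\in\mathcal S}\big(2|B'_b|N'p^t+2^Lp^r\big)\le2\big(2^{2-L}+2^{L-2L^2}\big)^{D_0}\le2e^{-7D_0}.$$

In a consistent list, one of the three types occurs for at least $D_0$ blocks of $\mathcal O$. There are at most $8^{D_0}$ choices of $\mathcal S$. The left side of (2) is thus at most
$$8e^{-c_0D/8}+6\,(8e^{-7})^{D_0}=e^{-\Omega(rL)}\le n^{-10r}.$$
This proves (2) and Theorem 3. ∎

## V. Converse

We prove the lower bound of Theorem 2. Fix $d$ responding parties and write $\gamma=d-z_r-z_w\ge1$, $\beta=\beta_d$ and $\varepsilon=2^{-\kappa}$.

Let $z_w-1$ of these parties be corrupted so that they always send zeros. Name two of the others $1$ and $2$, and let $\mathcal U$ be the remaining $z_r+\gamma-1$ parties. Consider two attacks. In the first, the response of party $2$ is replaced by a uniform string. In the second, that of party $1$ is. Fix the decoder's coins so that the two error probabilities sum to at most $2\varepsilon$.

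Each value $y$ of the responses $Y_{\mathcal U}$ defines a $2^\beta\times2^\beta$ table of decoder outputs. Its rows are indexed by the response of party $1$ and its columns by that of party $2$. Call a secret *good for $y$* if some row and some column each contain it in all but at most a $4\varepsilon$ fraction of their cells. Applying Markov's inequality to the true row and the true column, we find that the secret $S$ is good for $Y_{\mathcal U}$ with probability at least $1/2$.

Suppose $Q$ secrets are good for $y$, and choose a row and a column for each. Since $4\varepsilon<1/2$, the chosen rows are distinct, and so are the columns. For $\mathbf s\ne\mathbf s'$, the cell in the row of $\mathbf s$ and the column of $\mathbf s'$ is wrong for at least one of the two. Hence $Q(Q-1)\le2Q\cdot4\varepsilon2^\beta$, which gives $Q\le1+8\varepsilon2^\beta$.

By privacy, $S$ is uniform given the responses of $z_r$ members of $\mathcal U$. The other responses of $\mathcal U$ take at most $2^{(\gamma-1)\beta}$ values. Therefore
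$$\tfrac12\le2^{-m}\,2^{(\gamma-1)\beta}\,(1+8\varepsilon2^\beta). \tag{6}$$
If $\beta<\kappa-3$, then (6) gives $m\le(\gamma-1)\beta+2<n\kappa$, contrary to assumption. So $8\varepsilon2^\beta\ge1$, and (6) gives $2^{m-1}\le16\varepsilon2^{\gamma\beta}$. This is $\gamma\beta\ge m+\kappa-5$. ∎

## VI. Achievability

Put $t=z_{ro}+z_w$. For a *level* $g\in\{1,\dots,n-t\}$, put $\gamma_g=g+z_{wo}$, so that $t+g=z_r+\gamma_g$. Each share will have a *level-$g$ prefix*, and $t+g$ correct level-$g$ prefixes will suffice for decoding. When $d$ parties respond, they send their prefixes of level
$$g=d-z_w-t=d-z_{ro}-2z_w\ge1,\qquad\text{for which }\gamma_g=d-z_r-z_w. \tag{7}$$
At least $t+g$ of these prefixes are correct.

### A. Staircase Codes and Checks

Let $q$ be the least power of two with $q\ge n$. We use a variant of the Staircase codes of [4] that needs no divisibility condition.

**Lemma 2.** *For every threshold $0\le z<n$, a $\mu$-bit message can be encoded into $n$ sequences over $\mathbb F_q$ with the following properties.*

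1. *Any $z$ sequences are jointly uniform, whatever the message. Given their values, all symbols are $\mathbb F_2$-affine functions of the message.*
2. *For every $\gamma\ge1$ and any $z+\gamma$ sequences, an $\mathbb F_2$-linear map recovers the message from their first $\lceil\mu/(\gamma\log q)\rceil$ symbols.*

*Proof.* Pad the message to $M=\lceil\mu/\log q\rceil$ symbols, and put them in one stack at stage $1$. At stage $j=2,\dots,M$, create stack $j$ by moving $\lfloor M/j\rfloor$ symbols onto it, each from the top of a currently tallest old stack. By induction, after stage $j$ every stack has height $\lfloor M/j\rfloor$ or $\lceil M/j\rceil$.

Suppose stack $j$ holds $v_1,\dots,v_f$, from bottom to top, at the end of stage $j$. Define
$$P_j(X)=R_j(X)+X^z(v_1+v_2X+\dots+v_fX^{f-1}),$$
where the $R_j$ are independent uniform polynomials of degree less than $z$. The $j$-th symbols of the sequences are the values of $P_j$ at $n$ distinct points. Interpolating $R_j$ gives property 1.

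For property 2, let $j^*=\lceil M/\gamma\rceil$. After stage $j^*$ all heights are at most $\gamma$. Recover $P_{j^*},\dots,P_1$ in this order. The symbols that have left stack $j$ by stage $j^*$ are the leading coefficients of $P_j$. They are already known, being coefficients of later polynomials. After subtracting them, the degree is less than $z+\gamma$, and we interpolate. ∎

We also use the algebraic manipulation detection code of [10]. Given $\varepsilon\in(0,1)$, let $\lambda=\lceil\log((m+2)/\varepsilon)\rceil$. Write $\mathbf s$ as $(s_1,\dots,s_f)\in\mathbb F_{2^\lambda}^f$ with $f\le m+1$ odd, padding with zeros. An *$\varepsilon$-check* of $\mathbf s$ is the $2\lambda$-bit string
$$\Big(u,\ u^{f+2}+\sum_{j=1}^fs_ju^j\Big),\qquad u\text{ uniform in }\mathbb F_{2^\lambda}.$$
For fixed $\mathbf s'\ne\mathbf s$, adding a fixed offset $(\Delta,\Delta')$ turns it into a valid check of $\mathbf s'$ with probability at most $\varepsilon$. Indeed, validity is a polynomial equation in $u$ of degree at most $f+1$. If $\Delta\ne0$, the coefficient of $u^{f+1}$ is $(f+2)\Delta\ne0$. If $\Delta=0$, the polynomial is nonzero because $\mathbf s'\ne\mathbf s$.

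### B. The Code

For each power of two $E\le n-t$, *octave $E$* is the set of levels $g$ with $E\le g<2E$. The dealer encodes the following messages independently by Lemma 2.

* The secret, with threshold $z_r$.
* The *main check*. For Theorem 1, this is a $2^{-\kappa}$-check of $\mathbf s$, with threshold $t$. For Theorem 2, it is the $(\kappa+2)$-bit string $\chi(\mathbf s)$ of Lemma 4 in the appendix, with threshold $z_r$.
* For each octave $E$, an $n^{-E-3}$-check of $\mathbf s$, with threshold $t$.

The prefixes are built for $g=n-t,\dots,1$, each extending the previous one. At level $g$, append the symbols still needed for $t+g$ parties to recover the secret and the main check.

At the largest level of octave $E$, also append the symbols needed for $t+E$ parties to recover the check of that octave. If $2E\le n-t$, further append the *hash of octave $E$*. This is the hash of Theorem 3 applied to the party's own level-$2E$ prefix, with an independent state for each octave.

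The share is the prefix given by (7) for $d=k$.

*Decoding:* A *candidate* of level $g$ is a set $\mathcal C$ of $t+g$ parties that have each sent at least as many bits as a level-$g$ prefix contains. The user examines all candidates in order of decreasing level.

For a candidate in octave $E$, the user applies the linear maps of Lemma 2 to obtain $\hat{\mathbf s}$, the main check and the check of octave $E$. It accepts if both checks are valid for $\hat{\mathbf s}$ and, when $2E\le n-t$, the level-$2E$ prefixes of $\mathcal C$ and their hashes form a consistent list. It outputs the first accepted $\hat{\mathbf s}$.

A candidate with correct prefixes is always accepted. So the user errs only if it accepts some $\hat{\mathbf s}\ne\mathbf s$.

*Privacy:* The Staircase symbols of any $z_r$ parties are jointly uniform for every secret. Their hashes are computed from these symbols and from independent states. Privacy is therefore perfect.

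*Rate analysis:* Take $L=\lceil c_2\log(nm\kappa)\rceil$. There are $O(\log n)$ octaves. Each adds $O(\log(nm))$ bits for its check and $O(L^6\log n)$ bits for its hash. For Theorems 1 and 2 respectively, a level-$g$ prefix thus has length at most
$$\frac m{\gamma_g}+\frac{2\kappa}g+O(L^8)\qquad\text{and}\qquad\frac{m+\kappa}{\gamma_g}+O(L^8).$$
All hashed data have length $\ell\le m+2\kappa+O(L^8)$. So the condition $L\ge c_1\log(n\ell)$ holds for a large enough constant $c_2$. By (7), these are the claimed bounds on $\beta_d$, since $\log(nm\kappa)=O(\log m)$ in Theorem 2.

### C. Probability of Error

Giving the adversary more information can only help it. For Theorem 1 we may therefore assume that it reads exactly $t$ shares and modifies only these. For Theorem 2 we may assume that it reads exactly $z_r$ shares.

Let $V$ be its view, including its coins. As a function of $V$, choose a set $\mathcal T$ of $t$ parties that contains all read or overwritten parties. The collection of candidates is also a function of $V$. Let $A_{\mathcal C}$ be the event that candidate $\mathcal C$ yields $\hat{\mathbf s}\ne\mathbf s$ and that both checks are valid.

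**Lemma 3.** *For every value of $V$ and every candidate $\mathcal C$ in octave $E$,*
$$\Pr[A_{\mathcal C}\mid V]\le\varepsilon_E:=2^{-\kappa}n^{-E-3}.$$

*Proof.* The symbols of $t$ parties, even adaptively chosen ones, are independent of a message encoded with threshold $t$. The hashes of those parties add no information about it.

For Theorem 1, condition on $V$ and on the encoding of the secret. This fixes $\hat{\mathbf s}$. Decoding is linear and all modifications are determined by $V$, so each decoded check is the true check plus a fixed offset. The elements $u$ of the two checks remain independent and uniform. The bound follows.

For Theorem 2, the secret is uniform given $V$. By Lemma 2, every received symbol of the secret's encoding is then an affine function of $\mathbf s$. So $\hat{\mathbf s}=\phi(\mathbf s)$ for an affine map $\phi$. Similarly, the decoded main check is $\psi(\chi(\mathbf s))$ for an affine map $\psi$.

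The difference $\hat{\mathbf s}-\mathbf s$ is a linear function of the errors. Only the errors of blindly overwritten parties depend on $\mathbf s$, and at level $g$ these occupy at most $z_{wo}(m/\gamma_g+\log q)$ bits. Since $z_{wo}<\gamma_g\le n$, the linear part of $\phi$ has rank at least
$$m-z_{wo}(m/\gamma_g+\log q)\ge m/n-n\log q\ge\kappa+2\log m+7.$$
The last step uses the assumption on $m$. By Lemma 4, the probability that $\hat{\mathbf s}\ne\mathbf s$ and the main check is valid is at most $2^{-\kappa}$.

Now condition also on $\mathbf s$, on the encodings of $\mathbf s$ and $\chi(\mathbf s)$, and on the symbols of $\mathcal T$ for the check of octave $E$. The offset of that check is fixed and its element $u$ is still uniform. This contributes the factor $n^{-E-3}$. ∎

We now bound the probability that the user accepts a wrong secret in a given octave $E$.

If $2E>n-t$, every candidate in this octave omits fewer than $E$ of the $n$ parties. There are at most $n^E$ such sets. By Lemma 3 the probability is at most $2^{-\kappa}n^{-3}$.

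Suppose from now on that $2E\le n-t$.

*Counting the candidates:* Let $\mathcal G$ be the set of parties that are not blindly overwritten and whose level-$2E$ prefix arrives unchanged. This set is determined by $V$. If $|\mathcal G|\ge t+2E$, the user stops at level $2E$ or earlier and never reaches octave $E$. We therefore consider only views with $|\mathcal G|<t+2E$.

For a candidate $\mathcal C$ of level $g\ge E$, put $a=|\mathcal C\setminus\mathcal G|$ and $h=|\mathcal C\setminus\mathcal T|$. Then
$$|\mathcal C\,\triangle\,\mathcal G|=2a+|\mathcal G|-(t+g)<2a+E,\qquad|\mathcal C\,\triangle\,\mathcal T|=2h-g<2h.$$
At most $n^j$ subsets of $[n]$ lie at distance less than $j$ from a given set. So at most $2n^{2\rho+E}$ candidates of octave $E$ have $\min(a,h)=\rho$. Order them lexicographically.

*Combining checks and hashes:* Fix $\rho$ and a position in this order, and let $\mathcal C=\mathcal C(V)$ be the candidate in that position. Let $I_{\mathcal C}$ be the event that its list is consistent. By Lemma 3,
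$$\Pr[A_{\mathcal C}\cap I_{\mathcal C}]\le\varepsilon_E\cdot\mathbb E_V\Pr[I_{\mathcal C}\mid V,A_{\mathcal C}]. \tag{8}$$
The inner probability is taken to be $0$ if $\mathcal C$ is undefined or if $\Pr[A_{\mathcal C}\mid V]=0$.

We show that the expectation in (8) is the success probability of a forger. Let $\omega$ comprise the secret and all the dealer's randomness except the hash state of octave $E$. Given the adversary's coins, each value of $V$ is the intersection of a condition on $\omega$ and a condition on that state. So $\omega$ and the state remain independent given $V$. Moreover, given $V$, both $A_{\mathcal C}$ and all level-$2E$ prefixes are determined by $\omega$.

The forger proceeds as follows.

1. It draws $\omega$ and runs the adversary, querying the hash of octave $E$ whenever a share is read. This produces $V$ and $\mathcal C$. It gives up in the two degenerate cases above.
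2. It redraws $\omega$ from its distribution given $V$ and $A_{\mathcal C}$.
3. It queries the remaining members of $\mathcal T$. For a blindly overwritten party it uses any data different from the overwriting prefix, and discards the answer. For any other party it uses the correct prefix.
4. It submits the prefixes of $\mathcal C$, and the hashes of $\mathcal C\cap\mathcal T$, as the user would receive them.

Given $V$, the resulting list has the same distribution as the user's list given $V$ and $A_{\mathcal C}$. It has $a$ forged members and $h$ unread members. By Theorem 3, the expectation in (8) is at most $n^{-5\rho}$.

Summing over positions and over $\rho$, the probability of a wrong output in octave $E$ is at most
$$\sum_{\rho\ge0}2n^{2\rho+E}\cdot2^{-\kappa}n^{-E-3}\cdot n^{-5\rho}\le4n^{-3}\,2^{-\kappa}.$$
There are at most $n$ octaves and $n\ge3$, so the total error probability is at most $2^{-\kappa}$. This completes the proofs of Theorems 1 and 2. ∎

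## VII. Conclusion

Whenever the capacity is positive, a limited knowledge adversary can be turned into an eraser at a cost of at most $2\kappa$ plus polylogarithmically many bits per party. One code does this for every number of stragglers. For long enough uniform secrets, reliability $2^{-\kappa}$ costs the same as lengthening the secret by $\kappa$ bits, up to the polylogarithmic term per party.

*Open problems:* Our tables are exponentially large, and our decoder searches over sets of parties and over keys. It is open whether the same overhead can be reached in polynomial time. We have also assumed that the stragglers depend only on the adversary's view. We do not know the optimal overhead when they may depend on all the shares, that is, when with high probability every set of $k$ parties must decode correctly.

## Appendix

Two of our random constructions have precedents outside secret sharing. The event in Section IV that some wrong guess for a digit survives is modeled on Talagrand's random monotone formula [18], whose noise sensitivity is studied in [19]. The main check for uniform secrets, given below, follows the random coding approach to non-malleable codes [17].

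**Lemma 4.** *Let $m\ge\kappa+2$. There is a function $\chi:\mathbb F_2^m\to\mathbb F_2^{\kappa+2}$ with the following property. For every affine map $\phi$ of $\mathbb F_2^m$ of rank at least $\kappa+2\log m+7$, every affine map $\psi$ of $\mathbb F_2^{\kappa+2}$, and uniform $\mathbf s$,*
$$\Pr\big[\phi(\mathbf s)\ne\mathbf s\text{ and }\chi(\phi(\mathbf s))=\psi(\chi(\mathbf s))\big]\le2^{-\kappa}.$$

*Proof.* Choose $\chi$ uniformly at random, and fix $\phi$ of rank $R$ and $\psi$. For $y$ in the image of $\phi$, let $X_y$ be the fraction of $\mathbf s\in\phi^{-1}(y)$ that satisfy $\mathbf s\ne y$ and $\chi(y)=\psi(\chi(\mathbf s))$. The probability in the lemma equals $2^{-R}\sum_yX_y$.

Consider the graph with edges $\{\mathbf s,\phi(\mathbf s)\}$ for $\phi(\mathbf s)\ne\mathbf s$. Every subgraph has at most as many edges as vertices, so the graph has a proper $3$-coloring.

Fix $\chi$ outside one color class. The variables $X_y$ of that class are then independent, lie in $[0,1]$, and have mean at most $2^{-\kappa-2}$. Apply (3) with $M=12m^2$ to each class. Except with probability $3e^{-4m^2}$,
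$$2^{-R}\sum_yX_y\le2^{-\kappa-1}+36m^22^{-R}\le2^{-\kappa}.$$
There are at most $2^{4m^2}$ pairs $(\phi,\psi)$, and $3(2/e)^{4m^2}<1$. So one $\chi$ works for all of them. ∎
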